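# Beyond Clean Calibration: Conformal Optimal Transport Survives One Untrusted Score but Not Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Candidate-augmented optimal transport (Ndiaye, 2025) turns vector-valued scores into prediction regions with miscoverage exactly $\alpha$. We ask what remains of this guarantee when $k$ of the $n$ calibration scores are arbitrary and may depend on the test score, while the others are i.i.d. with it. On the line, the level is merely multiplied by $(n+1)/(n+1-k)$. For vectors, the worst case does not improve with $n$. With one untrusted score, miscoverage is at most $4\sqrt\alpha$ for every sample size, dimension, reference grid and score density, and this order is attained. With two, the worst-case miscoverage tends to exactly $1/2$ as $\alpha\to0$. With three, it exceeds $0.917$ at every nominal level. The upper bounds follow from counting optimal allocations of a larger sample. The lower bounds follow by making the assignment behave like a cuckoo hash table. Dependence on the test score is essential: without it, any $o(n)$ untrusted scores change the guarantee by $o(1)$, uniformly in the dimension.

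## 1 Introduction

How many calibration points have to be wrong before a prediction region can no longer be believed? A calibration set may contain the measurement taken just before the one we want to predict, a duplicate of the same record, or an entry supplied by an interested party. Such points are few, but they can be strongly related to the future observation.

In conformal prediction with scalar scores (Vovk et al., 2005), they do little harm. The method compares the future score with $n$ calibration scores, and changing $k$ of them moves its rank by at most $k$. The guarantee deteriorates by about $k/n$ at worst.

**The Case of Vector-Valued Scores.** Ndiaye (2025) replaces sorting by an optimal assignment. The calibration scores and a candidate are matched with $n+1$ reference points, and the candidate is accepted according to the label it receives. Rejecting a fraction $\alpha$ of the labels gives miscoverage $\alpha$ under exchangeability. However, a single point can start a long chain of reassignments, and the labels have no order that limits the effect of such a chain.

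> *What coverage does augmented optimal transport retain when $k$ calibration scores cannot be trusted?*

### 1.1 Where Hashing Enters Conformal Prediction

An informal picture explains the answer. Think of scores as items and of labels as slots holding one item each. Suppose that a fraction $t$ of the items insist on $k$ randomly chosen accepted slots, and fall back on a rejected slot when these are unavailable. The other items go wherever there is room. If a demanding item is accompanied by $k$ near-copies of itself, its slots cannot hold them all, and it can be pushed out.

How large can $t$ be while the rejected slots remain available? For $k=1$, ordinary collisions already displace a fraction of order $t^2$ of the items, so $t$ is of order $\sqrt\alpha$. For $k=2$, items can make room for one another, and with high probability none is displaced as long as $t<1/2$. This is the principle of cuckoo hashing (Pagh and Rodler, 2004).

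We show that quadratic transport can realize this picture. Our main result is that, for one and two untrusted scores, no distribution in any dimension behaves substantially worse.

### 1.2 Contributions Overview

- *A Description of the Worst Corruption.* The untrusted scores can give a candidate exactly $k+1$ labels, and near-copies of the candidate produce all of them (Theorem 1).
- *Coverage with One or Two Untrusted Scores.* Miscoverage is at most $4\sqrt\alpha$ for $k=1$ and at most $\frac12+C\alpha^{1/6}$ for $k=2$, with an absolute constant $C$ (Theorem 2).
- *Sharpness.* The order $\sqrt\alpha$ and the constant $\frac12$ are attained, both in fixed dimension and for random center-outward grids with $d\gg\log n$ (Theorem 6). Exchangeability of the $n+1$ scores alone gives no guarantee, even for $k=1$ (Proposition 8).
- *Corruptions That Do Not See the Future.* If the untrusted scores depend only on the trusted ones, the loss is $O(\sqrt{(k/n)\log(n/k)})$ (Theorem 4).

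### 1.3 Related Work

**Conformal prediction through transport.** Transport ranks were developed by Chernozhukov et al. (2017) and Hallin et al. (2021). Thurin et al. (2025) and Klein et al. (2026) fit a transport on separate data and calibrate a scalar summary, so their calibration step has the scalar stability described above. We study the augmented construction of Ndiaye (2025), which Zhang et al. (2026) use with random reference points and a learned cost. To our knowledge, its coverage under corruption has not been studied.

**Contaminated and dependent calibration data.** Scalar conformal prediction has been analyzed beyond exchangeability (Barber et al., 2023), under temporal dependence (Barber and Pananjady, 2025), and under poisoning (Zargarbashi et al., 2024; Scholten and Günnemann, 2025). The stability of a quantile under a few changes is a basic tool in the last three works. Our lower bounds show that it does not carry over to assignment labels.

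**Breakdown of transport quantiles.** Avella-Medina and González-Sanz (2024) and Paindaveine and Passeggeri (2024) determine how much contamination sends a transport quantile to infinity. For central quantiles this takes a fixed fraction of the sample. Coverage is a different criterion, and two points can break it.

**Matching fields.** Two of our ingredients are known in combinatorics, and we include short proofs. The number $k+1$ in Theorem 1 is the row size of the support of a coherent matching field (Sturmfels and Zelevinsky, 1993). Lemma 9 is a form of the bijection between subsets and lattice points due to Bernstein and Zelevinsky (1993) and extended by Loho and Smith (2020). The Dirichlet averaging identity of Xu (2026) is a continuous relative of that bijection. The counting inequalities we derive from it, and the coverage bounds, are the new part.

## 2 From Trusted to Untrusted Scores: the Univariate Case

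Write $N=n+1$. On the line, the assignment sorts the scores. If exactly $i$ trusted scores lie below a candidate, the $k$ untrusted scores can give it any rank in the window
$$\{i+1,\ldots,i+k+1\}.$$
When the trusted scores and the future score are exchangeable without ties, the $N-k$ windows are equally likely.

Suppose the accepted ranks form an interval $J$ with $|J|=(1-\alpha)N>k$. Exactly $|J|-k$ windows lie inside $J$. The largest possible miscoverage is therefore
$$1-\frac{|J|-k}{N-k}=\alpha\,\frac{N}{N-k}.$$

This calculation uses two facts: each candidate has $k+1$ possible labels, and few of these label sets meet the rejected labels. Only the first holds for vectors in general.

## 3 Untrusted Scores and Augmented Optimal Transport

### 3.1 The Worst-Case Miscoverage

Fix distinct targets $m_1,\ldots,m_N\in\mathbb R^d$, called the grid. Given $n$ calibration scores and a candidate $z$, match these $N$ points with the targets so as to minimize the total squared distance. Let $\lambda(z)\in[N]$ be the label of the candidate. For a fixed nonempty set $J\subsetneq[N]$, put
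$$\Omega_J=\{z:\lambda(z)\in J\},\qquad B=[N]\setminus J,\qquad \alpha=|B|/N .$$
The center-outward region takes for $B$ the targets of largest norm.

**Definition (Untrusted scores).** The *trusted scores* $S=(Z_1,\ldots,Z_{n-k})$ and the future score $Z$ are i.i.d. with a density on $\mathbb R^d$. The calibration set consists of $S$ and $k$ *untrusted scores* $A=(A_1,\ldots,A_k)$, whose joint law with $(S,Z)$ is arbitrary. The worst-case miscoverage is
$$\beta_k=\sup_A\ \mathbb P\{Z\notin\Omega_J\}.$$

The guarantee of Ndiaye (2025) says that $\beta_0=\alpha$. In supervised prediction, $Z$ is the score of the future pair under an independently trained model, and $Z\notin\Omega_J$ is the event that the prediction set misses the outcome.

### 3.2 The Reachable Labels

Without corruption, the candidate's label is found by leaving out one target at a time. We now leave out $k+1$. For $R\subset[N]$ of that size, let $\ell_R$ be the least cost of assigning the trusted scores to the labels outside $R$. Define
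$$R(z\mid S)=\operatorname*{argmin}_{|R|=k+1}\Big\{\ell_R+\sum_{j\in R}\|z-m_j\|^2\Big\}.$$
These are the labels received by $k+1$ copies of $z$ matched together with $S$.

**Theorem 1 (Exactly $k+1$ Labels).** *Suppose that the optimal labels of the trusted scores in this problem are unique, as holds almost surely at $z=Z$. For every $A$, every optimal augmented assignment gives $z$ a label in $R(z\mid S)$. Each label in $R(z\mid S)$ is the unique optimal label for some $A$ arbitrarily close to $(z,\ldots,z)$. Consequently,*
$$\beta_k=\mathbb P\{R(Z\mid S)\cap B\neq\varnothing\}. \tag{1}$$

**Remark (Leaked duplicates).** No adversary is needed to realize a fixed part of this loss. If the calibration set contains $k$ exact copies of $Z$ and ties are broken uniformly, then $\lambda(Z)$ is uniform on $R(Z\mid S)$. The miscoverage is then at least $\beta_k/(k+1)$.

## 4 Finite-Sample Coverage Guarantees

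### 4.1 One or Two Untrusted Scores

A rejected label can belong to the reachable sets of many candidates, so (1) gives no immediate bound. Independence of the trusted scores limits how often this can happen.

**Theorem 2 (Coverage with Untrusted Scores).** *For every dimension, sample size, grid, accepted set and score density,*
$$\beta_1\le 4\sqrt\alpha,\qquad \beta_2\le\tfrac12+C\alpha^{1/6},$$
*where $C$ is an absolute constant.*

Running the method at level $\delta^2/16$ therefore gives coverage $1-\delta$ against one arbitrary score.

The proof adds imaginary observations, forming a pool of $M+1$ i.i.d. scores. We allocate the pool optimally to the labels, allowing each label to hold a prescribed number of scores, called its load. Probabilities of reachable sets then become counts of load vectors. The special case in which $r$ labels are empty and still available to the candidate has an expected count $Y_r$, defined in Appendix B.

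**Proposition 3 (Two Counting Inequalities).** *Let $M\ge N\ge5$ and $C_r=\binom{M}{N-r}$. There are numbers $Y_1,Y_2,Y_3\ge0$ such that, for $k\in\{1,2\}$, $r\in\{1,2,3\}$ and every integer $q\ge1$,*
$$\beta_kC_{k+1}\le\beta_{k-1}C_k+C_{k+2}+Y_k+Y_{k+1}, \tag{2}$$
$$q^r\big(M-(rq-1)(N-r)\big)\,Y_r\le\frac{q(q+1)}2\,NC_2. \tag{3}$$

The constant $\frac12$ is visible in (3). A candidate confined to two labels remains there under all $q^2$ ways of giving them loads in $\{1,\ldots,q\}$. The room in labels of load at most $q$ is proportional to $1+\cdots+q$. The ratio of these quantities tends to $\frac12$.

### 4.2 Untrusted Scores That Do Not See the Future

The bounds above do not improve with $n$. This changes if the untrusted scores carry no information about $Z$, even when they are chosen with full knowledge of the trusted scores and their law.

**Theorem 4 (Corruption Independent of the Future Score).** *If $(S,A)$ is independent of $Z$ and $k\le n/2$, then*
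$$\mathbb P\{Z\notin\Omega_J\}\le\alpha+\sqrt{\frac{2(k+1)}{n}\log\frac{5N}{k+1}}.$$

## 5 Geometry and Sharpness

### 5.1 Exposed Labels

To realize the picture of Section 1.1, we need scores that prefer a prescribed set of labels. A score $x$ values label $j$ at $\langle x,m_j\rangle$, so this is a condition on the faces of the grid's convex hull.

**Definition (Exposed labels).** A set $H\subset J$ is *$k$-exposed* if the following holds for every $T\subset H$ with $|T|=k$ and every $b\in B$. The targets indexed by $T\cup\{b\}$ are affinely independent, and some linear functional attains its maximum over the grid exactly at these targets.

**Lemma 5 (Two Families of Grids).** *Fix $k\ge1$.*

1. *If the targets lie on the curve $(s,s^2,\ldots,s^{2k+2})$, then $J$ is $k$-exposed, for every $J$.*
2. *Let the targets be i.i.d. with uniform direction and independent uniform radius in $[0,1]$, and let $B$ index those of largest norm. If $N\to\infty$ and $d/\log N\to\infty$, then with probability tending to one there is a $k$-exposed set of size $|J|-o(N)$.*

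### 5.2 Matching Lower Bounds

We use the following known fact. For each $k\ge2$ there is a threshold $c_k$ such that, for $c<c_k$, a family of $\lfloor ch\rfloor$ independent uniform $k$-subsets of an $h$-set has distinct representatives with probability tending to one as $h\to\infty$. One has $c_2=\frac12$ (Erdős and Rényi, 1960). Moreover $c_3\approx0.9179$, $c_4\approx0.9768$ and $c_k\to1$ (Dietzfelbinger et al., 2010; Fountoulakis and Panagiotou, 2012; Frieze and Melsted, 2012).

**Theorem 6 (Sharpness).**

1. *If there is a $1$-exposed set of size at least $N/2$, some law with a smooth positive density has $\beta_1\ge\frac12\sqrt\alpha$.*
2. *Fix $k\ge2$. Along any sequence of grids with $N\to\infty$ and $k$-exposed sets of size $(\rho+o(1))N$, there are laws with smooth positive densities for which $\liminf\beta_k\ge c_k\rho$.*

Let $\beta_k^\star(a)$ be the supremum of $\beta_k$ over all dimensions, sample sizes, grids, densities and accepted sets with $\alpha\le a$. Combining Theorems 2 and 6 with the first grid of Lemma 5, and taking $|B|=1$ when $k\ge2$, answers the question of the introduction.

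**Corollary 7 (The Worst Case).** *For $0<a\le\frac12$,*
$$\tfrac12\sqrt a\le\beta_1^\star(a)\le4\sqrt a,\qquad \tfrac12\le\beta_2^\star(a)\le\tfrac12+Ca^{1/6},\qquad \beta_k^\star(a)\ge c_k\quad(k\ge3).$$

Thus in $\mathbb R^6$, two untrusted scores can reduce a nominal coverage of $n/(n+1)$ to $\frac12+o(1)$. In no dimension can they reduce it below $\frac12-o(1)$.

**Remark (Scope).** The laws in Theorem 6 are built from the grid. The theorem does not cover grids whose targets share a few rays, although all our upper bounds apply to them. For $k\ge3$ we give only a lower bound. We do not claim that the exponent $1/6$ or the rate in Theorem 4 is optimal.

### 5.3 Why Exchangeability Is Not Enough

The calculation on the line needed only exchangeability. Theorem 2 needs more, and this is why its proof uses a larger pool.

**Proposition 8 (Failure under Exchangeability).** *If $J$ is $1$-exposed, there are $N$ exchangeable scores with a joint density such that replacing one calibration score, at a fixed position, reduces coverage to zero.*

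## Appendix A. Proofs

An *allocation* is a map $f$ from a set of points to the labels. Its *load* $u$ counts the points at each label. We write $|u|=\sum_ju_j$, and $e_j$ for the unit vectors.

Among allocations with a given load, minimizing squared distance is the same as maximizing the total *value* $\sum_y a_{y,f(y)}$, where
$$a_{yj}=\langle y-z,m_j\rangle. \tag{4}$$
The base point $z$ does not affect the maximizer. When there is a candidate we take it as base point, so that it values every label at zero.

Prices $p\in\mathbb R^N$ *support* $f$ if $f(y)$ maximizes $a_{yj}-p_j$ for every $y$. By linear programming duality, an allocation is optimal for its load if and only if some prices support it.

### A.1 Proof of Theorem 1

With the values (4), the trusted scores take the most valuable injection $\pi:S\to[N]$, and $R=R(z\mid S)$ is the set of unused labels. Two distinct injections have equal value only on a hyperplane of values of $S$. This gives almost sure uniqueness.

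Suppose that an optimal assignment $\sigma$ of $S$, $A$ and $z$ has $\sigma(z)=j_0\notin R$. Set $y_s=\pi^{-1}(j_{s-1})$ and $j_s=\sigma(y_s)$ for as long as $j_{s-1}\notin R$. No label repeats, since both maps are injective and $j_0\notin\sigma(S)$. The path therefore ends at some $j_r\in R$.

Moving each $y_s$ from $j_{s-1}$ to $j_s$ turns $\pi$ into another injection, so it strictly lowers the value. Making the reverse moves in $\sigma$ and giving $j_r$ to $z$ then strictly improves $\sigma$. This is a contradiction.

Now fix $j\in R$, and take as untrusted scores $z+\eta(m_l-m_j)$ for $l\in R\setminus\{j\}$. For small $\eta>0$, every optimum still uses $\pi$ on $S$. The other $k+1$ points form a translated, positively scaled copy of the targets in $R$. Their unique optimal matching sends each to the corresponding target, so $z$ receives $j$. Choosing $j\in R\cap B$ whenever possible gives (1). ∎

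### A.2 Proof of Theorem 2

We apply Proposition 3, which is proved in Appendix B. Note that $N\ge1/\alpha$ and
$$\frac{C_r}{C_{r+1}}=\frac{M-N+r+1}{N-r}.$$

*One score.* We may assume $\alpha<1/16$, so that $N\ge17$. Put $t=\lceil N\sqrt{3/\alpha}\,\rceil$ and $M=t+N-2$. With $q=1$, inequality (3) gives $Y_1\le NC_2/M$ and $Y_2\le NC_2/t$. Dividing (2) by $C_2$,
$$\beta_1\le\frac{\alpha t}{N-1}+\frac{N-2}{t+1}+\frac NM+\frac Nt\le\frac{\alpha t}{N-1}+\frac{3N}t\le\frac{17}{16}\sqrt{3\alpha}+\frac\alpha{16}+\sqrt{3\alpha}\le4\sqrt\alpha .$$

*Two scores.* By increasing $C$, we may assume $\alpha\le6^{-6}$. Put $q=\lceil\alpha^{-1/6}\rceil\ge6$ and $M=q^2N$. Then $M-(rq-1)(N-r)\ge q(q-r)N$, so
$$Y_r\le\frac{(q+1)\,C_2}{2q^r(q-r)},\qquad \frac{C_2}{C_3}\le\frac{q^2N}{N-2},\qquad\frac{C_4}{C_3}\le\frac1{q^2-1}.$$
Dividing (2) by $C_3$,
$$\beta_2\le\frac N{N-2}\left(q^2\beta_1+\frac{q+1}{2(q-2)}+\frac{q+1}{2q(q-3)}\right)+\frac1{q^2-1}.$$
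The right side is $\frac12+O(q^2\sqrt\alpha+1/q+1/N)=\frac12+O(\alpha^{1/6})$. ∎

### A.3 Proof of Theorem 4

Take a pool of $2n-k$ i.i.d. scores, and use base point $0$. Almost surely, each load $u$ has a unique optimal allocation $f_u$ of the pool. Let $F(u)$ be its value.

For each subset $S$ of size $n-k$, draw $A(S)$ from the conditional law of the untrusted scores given $S$. Apply Lemma 9(1) to the $n$ points of $S$ and $A(S)$. It gives prices $p^S$ and matchings $\pi_l$, where $\pi_l$ omits label $l$.

The $n$ remaining scores are independent of $p^S$. Each therefore has a unique best label at these prices, and this is its conformal label. Let $g(S)$ be their load. For a uniformly chosen $S$, the miscoverage equals $\mathbb E\sum_{j\in B}g_j(S)/n$.

*Few subsets have the same load.* Let $Q=[N]\setminus\pi_1(S)$, so that $|Q|=k+1$. Put $u=g(S)+\sum_{l\notin Q}e_l$. The prices $p^S$ support $f_u$, which agrees with $\pi_1$ on $S$.

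For $l\notin Q$, move the point of $S$ at $l$ to its label under $\pi_l$. Then move the point of $S$ that it displaces, and continue until a label $\chi(l)\in Q$ is reached. The resulting allocation is supported by $p^S$, so it equals $f_{u-e_l+e_{\chi(l)}}$.

We claim that the triple $\big(g(S),Q,\sum_le_{\chi(l)}\big)$ determines $S$. Suppose that $S'$, with its map $\chi'$, gives the same triple. The duality gap
$$\Delta_p(v)=\sum_y\max_j(a_{yj}-p_j)+\langle p,v\rangle-F(v)$$
is nonnegative, and vanishes exactly when $p$ supports $f_v$. The difference
$$\sum_{l\notin Q}\Delta_p(u-e_l+e_{\chi'(l)})-\sum_{l\notin Q}\Delta_p(u-e_l+e_{\chi(l)})$$
does not depend on $p$. It is nonnegative at $p^S$ and nonpositive at $p^{S'}$, so it is zero. Hence $p^S$ supports every $f_{u-e_l+e_{\chi'(l)}}$, as well as $f_u$. Each point of $S'$ thus has two best labels at $p^S$, which forces $S'=S$.

*Comparison with a uniform load.* There are $\binom N{k+1}$ choices of $Q$ and $\binom{N-1}k$ choices of $\sum_le_{\chi(l)}$. There are $\binom{2n-k}n$ subsets and $\binom{2n}n$ possible loads, and the ratio of the second number to the first is at most $3^k$. The law of $g(S)$ is therefore at most $D$ times the uniform law, where
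$$D=3^k\binom N{k+1}\binom{N-1}k\le\Big(\frac{5N}{k+1}\Big)^{2k+2}.$$

Under the uniform law, $\sum_{j\in B}g_j$ is binomial with $n$ trials and a $\mathrm{Beta}(|B|,|J|)$ success probability. This Beta law is sub-Gaussian with variance proxy $1/(4(N+1))$ (Marchal and Arbel, 2017). Together with Hoeffding's lemma, this gives
$$\mathbb E\exp\Big(s\Big(\tfrac1n\textstyle\sum_{j\in B}g_j(S)-\alpha\Big)\Big)\le De^{s^2/(4n)}.$$
Jensen's inequality with $s=2\sqrt{n\log D}$ bounds the excess miscoverage by $\sqrt{(\log D)/n}$. ∎

### A.4 Proof of Lemma 5

(1) Let $s_j$ be the parameter of $m_j$, and let $|R|=k+1$. The polynomial $-\prod_{j\in R}(s-s_j)^2$ is an affine function of the point on the curve, and it is maximal exactly on $R$. Affine independence follows from the Vandermonde determinant.

(2) Write $m_j=r_j\theta_j$ and $\eta=\sqrt{6\log N/d}\to0$. Since $\mathbb P\{|\langle\theta_j,\theta_l\rangle|>\eta\}\le2e^{-d\eta^2/2}$ for $j\ne l$, all these inner products are at most $\eta$ in absolute value, with probability tending to one. The set $H=\{j\in J:r_j\ge\sqrt\eta\}$ has size $|J|-o(N)$, also with probability tending to one.

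For $R=T\cup\{b\}$ with $T\subset H$, all radii in $R$ are at least $\sqrt\eta$. Once $k\eta\le\frac12$, the Gram matrix of $(\theta_j)_{j\in R}$ is invertible, and its inverse has absolute row sums at most $2$. There is thus a vector $x=\sum_{j\in R}\gamma_j\theta_j$ with $\langle x,m_j\rangle=1$ on $R$ and $|\gamma_j|\le2/\sqrt\eta$. For $l\notin R$ and large $N$, we get $\langle x,m_l\rangle\le2(k+1)\sqrt\eta<1$. ∎

### A.5 Proof of Theorem 6

For each $T$ and $b$, slightly tilt the functional in the definition of an exposed set. By affine independence, we obtain a vector $x_{T,b}$ whose inner product with the targets is constant on $T$, smaller at $b$, and smaller still at every other label. For $k=1$, a further perturbation makes all these inner products distinct.

Draw independently a uniform $U\in(0,1)$, a uniform $k$-subset $T$ of $H$, a uniform $b\in B$ and a standard Gaussian vector $G$. For parameters $t\in(0,1)$ and $K>1$, set
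$$Z=\mathbf 1_{\{U<t\}}\,K^{1-U}x_{T,b}+G .$$
This law has a smooth positive density. Call a score *active* if $U<t$, and order the active scores by increasing $U$.

Fix the underlying variables of the trusted and future scores, and match the trusted scores together with $k+1$ copies of $Z$. There are finitely many assignments, and the exponents $1-U$ are distinct and positive. For large $K$, every optimum is therefore lexicographic. It maximizes the value of the first active score's vector $x_{T,b}$, then that of the second, and so on. The copies of $Z$ count together.

Suppose that $Z$ is active with pair $(T,b)$, and that no earlier score holds $b$. Some copy of $Z$ lies outside $T$. If no copy held $b$, exchanging that copy with the holder of $b$ would be a lexicographic improvement. Hence $b\in R(Z\mid S)$. By (1) and Fatou's lemma, it remains to bound the probability of this situation from below.

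(1) The earlier scores choose in turn their best free label. The $i$th misses its first choice with probability at most $(i-1)/|H|$, and only a score that misses it can take a label in $B$. Given that $Z$ has $U=x<t$, the number of earlier scores is $\mathrm{Binomial}(n-1,x)$. They therefore hold at most $N^2x^2/(2|H|)\le Nx^2$ labels of $B$ on average.

The label $b$ of $Z$ is uniform in $B$ and independent of these choices. It is taken with probability at most $x^2/\alpha$. With $t=\sqrt\alpha$,
$$\liminf_{K\to\infty}\beta_1\ge\int_0^{\sqrt\alpha}\Big(1-\frac{x^2}\alpha\Big)dx=\frac23\sqrt\alpha .$$

(2) We may assume $\rho>0$. Take $t<c_k\rho$. By the law of large numbers and the definition of $c_k$, the sets $T$ of the active trusted scores have distinct representatives with probability $1-o(1)$. On this event, all scores earlier than $Z$ can attain their maximal values simultaneously. They do so in every lexicographic optimum, so none of them holds $b$.

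Thus $\liminf_{K\to\infty}\beta_k\ge t(1-o(1))$. Choose $K$ large for each $N$, and let $t$ increase to $c_k\rho$ sufficiently slowly. ∎

### A.6 Proof of Proposition 8

Fix $b\in B$. Take the vectors $x_{\{j\},b}$ for $j\in J$, together with $|B|$ zero vectors, in uniformly random order. Remove one calibration score and duplicate the future score.

If the future score is $x_{\{j\},b}$, every optimum gives its two copies the labels $j$ and $b$, and gives each other nonzero score its first choice. If the future score is zero, every nonzero score receives its first choice. At most one label of $J$ then remains, so one of the two copies receives a label in $B$.

Both conclusions persist after adding independent noise, uniform on a sufficiently small ball, to the original $N$ vectors. The reachable set always meets $B$, and the construction in Theorem 1 gives coverage zero. ∎

## Appendix B. Counting Optimal Allocations

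This appendix proves Proposition 3. Let $P$ be a pool of $M+1$ i.i.d. scores with the law of $Z$. Almost surely, the following holds:

**(G)** For every $z\in P$ and $S\subset P\setminus\{z\}$, distinct maps $S\to[N]$ have distinct total values (4).

Indeed, given $z$, each equality is a nontrivial affine equation in the other scores. Under (G), every load has a unique optimal allocation, both for $P\setminus\{z\}$ and for $P$. For $|u|=M+1$, let $\kappa_z(u)$ be the label of $z$ in the optimal allocation of $P$ with load $u$.

### B.1 Subsets and loads

**Lemma 9 (Leave-one-label prices).** *Consider $\ell+1\ge2$ labels and arbitrary values $a_{yj}$. For a set $S$ of $\ell$ points, let $\pi_j$ be an optimal matching of $S$ omitting label $j$, and let $V_j$ be its value.*

1. *The prices $p_j=-V_j$ support every $\pi_l$.*
2. *Suppose that $S$ ranges over the $\ell$-subsets of a pool of $M+1$ points, and that every load of the pool has a unique optimal allocation. Give each $y\notin S$ a label maximizing $a_{yj}+V_j$, and let $h_j(S)-1$ count those at label $j$. Then $S\mapsto h(S)$ is a bijection onto the positive integer vectors with sum $M+2$. The optimal allocation with load $h(S)-e_l$ consists of these labels and $\pi_l$.*

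*Proof.* Let $\pi_l(y)=j$, and let $j'$ be any label. Superpose $\pi_l$ and $\pi_{j'}$, and replace the edge $(y,j)$ by $(y,j')$. In this bipartite multigraph, labels $l$ and $j$ have degree one and all other vertices have degree two. It splits into two matchings of $S$, omitting $l$ and $j$ respectively. Hence
$$V_l+V_{j'}+a_{yj'}-a_{yj}\le V_l+V_j,$$
which proves (1).

The allocation described in (2) is supported by $p$, so it is the optimum with load $h(S)-e_l$. As $l$ varies, the points outside $S$ keep their labels. Every point of $S$ changes label, since $\pi_l$ avoids $l$. Thus $h(S)$ determines $S$. Both the subsets and the vectors number $\binom{M+1}\ell$, so the map is bijective. ∎

### B.2 Admissible pairs

Fix $z\in P$. For $w\in\mathbb Z_{\ge0}^N$ with $|w|=M$, let $f_w$ be the optimal allocation of $P\setminus\{z\}$. Define
$$O(w)=\{j:w_j=0\},\qquad \tau(w)=\{j:\ p_j=0\text{ for some }p\ge0\text{ supporting }f_w\}.$$

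Supporting prices are described by the inequalities $p_{f_w(y)}-p_j\le a_{y,f_w(y)}-a_{yj}$. They are therefore closed under coordinatewise minima, as in Shapley and Shubik (1971). In particular, a *single* supporting vector $p\ge0$ vanishes on all of $\tau(w)$.

Call $(w,R)$ an *admissible pair* of size $|R|$ if $R\ne\varnothing$ and
$$O(w)\subset R\subset\tau(w).$$
Call it *vacant* if moreover $R=O(w)$. We define $Y_r$ as the expected number of vacant pairs of size $r$. By symmetry, it is the same for every member $z$ of the pool.

**Lemma 10 (Pairs count reachable sets).** *For $\varnothing\ne R\subsetneq[N]$, the number of admissible pairs $(w,R)$ equals the number of subsets $S\subset P\setminus\{z\}$ of size $N-|R|$ with $R(z\mid S)=R$.*

*Proof.* Put $L=[N]\setminus R$. Merge $R$ into one label $*$, with values $a_{y*}=\max_{j\in R}a_{yj}$. By (G), the merged problem has a unique optimum for every load. Let $\mathcal C$ be the set of positive integer vectors $c$ on $L$ such that $z$ receives $*$ in the optimal merged allocation of $P$ with load $c$ on $L$. We show that both numbers equal $|\mathcal C|$.

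If $(w,R)$ is admissible, take supporting prices $p\ge0$ vanishing on $R$. They support the merged version of $f_w$ with $z$ placed at $*$. Hence the restriction $w_L$ belongs to $\mathcal C$. It determines $w$, because each other point at $*$ must take its favorite label in $R$.

Conversely, let $c\in\mathcal C$, and normalize its supporting prices by $p_*=0$. Since $z$ has zero values and chooses $*$, we have $p\ge0$. Sending the other points at $*$ to their favorite labels in $R$ gives an admissible pair with $w_L=c$.

Next apply Lemma 9(2) to the merged problem, with $l=*$. It identifies $\mathcal C$ with the subsets $S\not\ni z$ of size $|L|$ for which $V_*>V_j$ for all $j\in L$. This condition says that the best matching $\pi_*:S\to L$ beats every matching that uses exactly one label of $R$.

In that case $\pi_*$ beats every other matching of $S$ into $[N]$. Indeed, a better one would differ from $\pi_*$ along disjoint alternating paths and cycles. Switching one of these alone would improve $\pi_*$ and use at most one label of $R$. The condition is therefore equivalent to $R(z\mid S)=R$. ∎

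It follows that there are exactly $C_r$ admissible pairs of size $r<N$. By (1), the expected number of them with $R\cap B\ne\varnothing$ is $\beta_{r-1}C_r$.

### B.3 Proof of inequality (2)

Fix $w$, and consider the admissible sets $R$ of size $k+1$ that meet $B$. If $O(w)=\tau(w)$, any such pair is vacant and is counted by $Y_{k+1}$.

Otherwise, if such sets exist, choose one label $x\in\tau(w)\setminus O(w)$, outside $B$ if possible. The map $R\mapsto R'=R\,\triangle\,\{x\}$ is injective and preserves admissibility. There are three cases.

- If $|R'|=k+2$, the pair $(w,R')$ is counted by $C_{k+2}$.
- If $|R'|=k$ and $R'$ meets $B$, it is counted by $\beta_{k-1}C_k$.
- If $|R'|=k$ and $R'$ misses $B$, then $x\in B$. Our choice of $x$ forces $\tau(w)\setminus O(w)\subset B$, so $R'=O(w)$. The pair is counted by $Y_k$.

Summing over $w$ and taking expectations gives (2). ∎

### B.4 A confinement lemma

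**Lemma 11 (Confinement).** *Suppose that $\varnothing\ne R\subset\tau(w)$, that $|u|=M+1$, and that $u_l\le w_l$ for all $l\notin R$. Then $\kappa_z(u)\in R$.*

*Proof.* Let $g$ be the optimal allocation of $P$ with load $u$, and suppose $g(z)=j_0\notin R$. Draw an arc $f_w(y)\to g(y)$ for each $y\ne z$. At a label $l\notin R$, out-degree minus in-degree equals
$$w_l-u_l+\mathbf 1_{\{l=j_0\}},$$
which is nonnegative, and positive at $j_0$. No arc leaves the set of labels reachable from $j_0$, so this set must meet $R$. Take a simple path $j_0\to\cdots\to j_r\in R$, formed by points $y_1,\ldots,y_r$.

Modify $g$ by moving each $y_s$ back to $j_{s-1}$ and moving $z$ to $j_r$. The load is unchanged. If $p\ge0$ supports $f_w$ and vanishes on $R$, the gain in value is
$$\sum_{s=1}^r\big(a_{y_s,j_{s-1}}-a_{y_s,j_s}\big)\ge p_{j_0}-p_{j_r}\ge0 .$$
This contradicts the uniqueness of $g$. ∎

### B.5 Proof of inequality (3)

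Let $E_r$ count the triples $(z,w,T)$ in which $(w,T)$ is a vacant pair of size $r$ for $z$. Then $\mathbb EE_r=(M+1)Y_r$.

Given such a triple, choose a label $o\notin T$ and a vector $s\in\{1,\ldots,q\}^T$, extended by zero. Fill the empty labels at the expense of $o$:
$$u=w+s-(|s|-1)e_o .$$
Keep only the choices with $u_o\ge1$. Then $u$ is positive and $|u|=M+1$. Lemma 11 gives $\kappa_z(u)\in T$, so $z$ receives a label of load at most $q$.

*The triple $(z,u,o)$ determines $(w,T,s)$.* It suffices to recover $T$. Suppose that a different set $T'$ of size $r$ gives the same triple. Obtain $u'$ from $u$ by transferring the whole load of $I=T\cap T'$ to $o$. Since $T\setminus I$ is nonempty,
$$u'_o=w_o+1-\sum_{j\in T\setminus I}s_j\le w_o .$$
At every other label outside $T$, the loads $u'$ and $w$ agree. Lemma 11 gives $\kappa_z(u')\in T$, and by symmetry $\kappa_z(u')\in T'$. This is impossible, because $u'$ vanishes on $I$.

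Now give each choice the weight $u_o$. For fixed $(z,w,T,s)$, the total weight over $o$ is
$$\sum_{o\notin T}(w_o-|s|+1)_+\ge M-(rq-1)(N-r).$$
For fixed $(z,u)$, the total weight is at most $\sum_ou_o=M+1$. For fixed $u$, the number of points at labels of load at most $q$ is $\sum_ju_j\mathbf 1_{\{u_j\le q\}}$. Therefore
$$E_r\,q^r\big(M-(rq-1)(N-r)\big)\le(M+1)\sum_{u}\sum_{j=1}^Nu_j\mathbf 1_{\{u_j\le q\}},$$
where $u$ ranges over the positive loads with sum $M+1$.

For each $j$ and each $i\ge1$, at most $\binom M{N-2}=C_2$ of these loads have $u_j=i$. The double sum is thus at most $NC_2(1+\cdots+q)$. Taking expectations proves (3), and completes the proof of Proposition 3. ∎
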